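# Two Rankings Suffice, at an Exponential Price: Local Information in Non-Parametric Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ agents who rank $m$ alternatives according to the Plackett–Luce model with unknown latent utilities. Liu, Wu, Liu and Xia showed that the Kendall-tau distance finds the wrong neighbors in this setting. They repaired it in dimension one by using the rankings of all other agents, and expected such global information to be necessary. We determine what can be done without it.

First, two long noisy rankings determine the joint law of the two agents' normalized bounded utilities, unless that law is a finite linear combination of product measures. Second, the optimal accuracy of a nearest-neighbor algorithm that compares two rankings at a time is $\Theta(1/\sqrt{\log m})$, and a polynomial-time algorithm attains it. Global information gives polynomial accuracy, so the separation is exponential. Third, in effective dimension $D$ the optimal local accuracy is $m^{-\Theta(1/D)}$. In the Euclidean model, local information is therefore sufficient in every dimension, but it suffers a curse of dimensionality that global information avoids.

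## 1 Introduction

This paper asks whether one can tell that two agents are similar by looking only at their two rankings. Agents $x_1,\dots,x_n$ rank alternatives $y_1,\dots,y_m$. The ranking $R_i$ of agent $i$ follows the Plackett–Luce model with weights $u(x_i,y_l)$. Neither the latent features nor the utility function $u$ is observed.

**Local and global information.** Neighborhood methods for preference completion compute a dissimilarity between $R_i$ and $R_j$ and keep the agents for which it is small [3]. We call such an algorithm *local*. Liu, Wu, Liu and Xia [1, 2] proved that the standard choice, the Kendall-tau distance, is incorrect even as $m\to\infty$. For $u(x,y)=e^{-|x-y|}$ on an interval, they gave a correct *global* algorithm, which compares $R_i$ and $R_j$ with all other rankings. They suggested that local features would not be enough, but their negative theorem concerns one dissimilarity only.

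**Two rankings suffice.** One might expect that a single pair of rankings cannot separate disagreement caused by taste from disagreement caused by noise. We show that it can. Apart from a finite-rank exception, two rankings identify the entire joint law of the two normalized utilities (Theorem 4.1). In the model of [1], in any dimension, both the latent distance and the Kendall-tau distance between the noise-free rankings can be estimated consistently from $R_i$ and $R_j$ alone.

**The price of locality.** We then determine how many alternatives are needed to find neighbors to accuracy $\beta$. The lower bounds hold for every dissimilarity (Theorem 3.1). One polynomial-time algorithm gives all the local upper bounds (Theorem 5.1).

| Models | Local: necessary and sufficient $m$ | Global: sufficient $m$ |
|---|---|---|
| All regular models | $\exp(\Theta(\beta^{-2}))$ | $O(\beta^{-4}\log n)$ |
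| Effective dimension $D$ | $\beta^{-\Theta(D)}$ | $O(\beta^{-4}\log n)$ |
| Euclidean, dimension $d$ | polynomial in $1/\beta$, of degree at least $d+1$ for $d\ge2$ | $O(\beta^{-4}\log n)$ |

The local upper bounds also need $m\gtrsim\log^2 n$. The last column assumes that every agent has a close companion. It adapts an argument of Zhang, Levina and Zhu [4] and is included for comparison.

**Additional remarks.**

*Techniques.* The upper bounds rest on complex analysis. A ranking reveals a Laplace transform only up to an unknown change of variable. Bounded utilities make this transform entire, and we show that this forces the change of variable to be linear, or nearly so.

*Beyond rankings.* In survival analysis, Theorem 4.1 says that a bivariate frailty law with compact support in $(0,\infty)^2$ and infinite rank is identified up to scale. No covariates are needed, and both baseline hazards may be unknown.

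## 2 Preliminaries

**The model.** The alternatives are i.i.d. copies of $Y\sim\mathcal D_Y$ in an arbitrary space. The agents are arbitrary and fixed, and $u>0$. Agent $i$ sorts the alternatives by increasing $E_{il}/u(x_i,y_l)$, where the $E_{il}$ are independent standard exponentials. This is the Plackett–Luce model. Scaling $u(x,\cdot)$ has no effect on the ranking, so we put
$$W_x=u(x,Y)/\mathbb E\,u(x,Y).$$

*Regularity.* For $B\ge2$, let $\mathcal P_B$ be the set of laws on $[1/B,B]$ with mean $1$ and density at most $B$. A model is *$B$-regular* if the law of every $W_x$ is in $\mathcal P_B$. Let $\mathcal M_B$ be the set of all laws on $[1/B,B]^2$ with both means equal to $1$. Both sets are weakly compact. Unless stated otherwise, constants depend only on $B$.

*Distances.* Define
$$\rho(x,x')=\|W_x-W_{x'}\|_{L^2},\qquad \Delta(x,x')=\|W_x-W_{x'}\|_{L^\infty}.$$
We also write $\rho(\mu)$ and $\Delta(\mu)$, where $\mu$ is the law of $(W_x,W_{x'})$. The model has *effective dimension at most $D$ at $x$* if $\Delta(x,x')^2\le D\rho(x,x')^2$ for all $x'$. The name reflects that the ratio of these squared norms is $D$ for linear functions on the unit sphere of $\mathbb R^D$.

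*The Euclidean model.* Here agents and alternatives lie in a convex body $\Omega\subset\mathbb R^d$, $u(x,y)=e^{-\|x-y\|}$, and $\mathcal D_Y$ has an unknown density between $1/\kappa$ and $\kappa$. The analysis in [1] treats $d=1$.

**Lemma 2.1.** *The Euclidean model is $B$-regular with $B=B(\Omega,\kappa)$. If $x$ is interior to $\Omega$, then $\rho(x,x')\asymp\Delta(x,x')\asymp\|x-x'\|$ for all $x'\in\Omega$, with constants depending on $\Omega,\kappa,x$. In particular, the effective dimension at $x$ is finite.*

**The problem.** As in [1], an *$(\alpha,\beta)$-nearest neighbor set* for $x_i$ contains every other agent within distance $\alpha$ and no agent at distance greater than $\beta$. Distance means $\rho$ unless we say otherwise.

A *local algorithm* returns $\{j\ne i:\mathrm{dis}(R_i,R_j)\le t\}$. The function $\mathrm{dis}$ is arbitrary, and $t$ may depend on all the data. This covers kNN with any distance between features of individual rankings.

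### 2.1 The copula of two rankings

For a law $\mu$ of $(W_1,W_2)$, let $L(a,b)=\mathbb E e^{-aW_1-bW_2}$. This is the joint survival function of $(E_1/W_1,E_2/W_2)$. Its survival copula $Q_\mu$ is defined by
$$Q_\mu\big(L(a,0),L(0,b)\big)=L(a,b).\tag{1}$$
It is $1$-Lipschitz in each argument, and it does not change when $W_1$ or $W_2$ is rescaled.

If $W_1=W_2=W\sim\nu$, we write $Q_\nu$ and call it a *twin copula*. With $\Lambda(a)=\mathbb Ee^{-aW}$,
$$Q_\nu(\Lambda(a),\Lambda(b))=\Lambda(a+b).\tag{2}$$

Norms of copulas are supremum norms. For any coupling of two laws on $[1/B,B]^2$, (1) gives
$$\|Q_\mu-Q_{\tilde\mu}\|\le3\sup_{a,b\ge0}|L-\tilde L|\le3B\,\mathbb E\big(|W_1-\tilde W_1|+|W_2-\tilde W_2|\big).\tag{3}$$

Let $\hat Q(s,t)$ be the fraction of alternatives that lie both in the last $\lfloor sm\rfloor$ positions of $R_i$ and in the last $\lfloor tm\rfloor$ positions of $R_j$.

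**Lemma 2.2.** *For $m$ larger than an absolute constant, $\|\hat Q-Q_\mu\|\le4m^{-1/4}$ with probability at least $1-e^{-\sqrt m}$.*

The next fact is the two-constants theorem [14] in a slit disc. It holds because the harmonic measure of the slit tends to $1$ at its tip.

**Fact 2.3.** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. If $H$ is holomorphic with $|H|\le M$ on $|z|<r$, and $|H|\le\varepsilon\le M$ on $[0,r)$, then $|H|\le\varepsilon^{1-\gamma}M^\gamma$ on $|z|\le c_\gamma r$.*

**Lemma 2.4.** *Let $\mu,\tilde\mu\in\mathcal M_B$ satisfy $\|Q_\mu-Q_{\tilde\mu}\|\le\delta\le1$. Define increasing bijections $f,g$ of $[0,\infty)$ by $L(a,0)=\tilde L(f(a),0)$ and $L(0,b)=\tilde L(0,g(b))$. Then $f(a),g(a)\le B^2a$, and*
$$|L(a,b)-\tilde L(f(a),g(b))|\le\delta\qquad(a,b\ge0).\tag{4}$$
*For some $r_0=r_0(B)>0$, both $f$ and $g$ extend holomorphically to $|z|\le r_0$, where they equal $z+O(z^2)$. For complex $|a|,|b|\le r_0$, the left side of (4) is $O(\sqrt\delta)$.*

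The three lemmas are proved in Appendix A.

## 3 Limits of every local algorithm

*Intuition.* An agent whose taste differs from that of $x$ in a suitable way looks exactly like a copy of $x$.

**Example 3.1.** Let $\Gamma_w$ be a gamma variable with mean $w$ and variance $\eta w$, and let $E$ be an independent standard exponential. Then
$$\Pr[E/\Gamma_w>t]=e^{-w\psi(t)},\qquad\psi(t)=\eta^{-1}\log(1+\eta t).$$
So $\psi(E/\Gamma_w)$ has the law of $E/w$. Since $\psi$ is increasing, replacing each utility $w$ by an independent $\Gamma_w$ leaves the law of the ranking unchanged.

**Interpreting the example.** The gamma law is unbounded, so a regular model can only approximate it. The quality of the approximation gives the following bounds.

**Theorem 3.1.** *In each case below and for all large $m$, there are a model and agents $x_1,x_2,x_3$ such that every local algorithm returns a $(0,\beta)$-nearest neighbor set for $x_1$ with probability at most $2/3$. This holds whatever other agents are present, and even if $\mathrm{dis}$ is designed for the model.*

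*(a) The model is $5$-regular, and $\beta=c/\sqrt{\log m}$.*

*(b) For fixed $D\ge12$, the model is $5$-regular with effective dimension at most $D$, and $\beta=m^{-5/D}$.*

*(c) For fixed $d\ge2$, the model is Euclidean on the unit ball of $\mathbb R^d$, with $\kappa$ depending only on $d$, and $\beta=c_d\,m^{-1/(d+1)}$ in Euclidean distance.*

**Proof.** Take $x_1=x_2=x$ and $x_3=x'$ at distance greater than $\beta$. Write $W=u(x,Y)$ and $V=u(x',Y)$. Let $\tau(w)$ be the total variation distance between the law of $E/V$ given $W=w$ and the law of $E/\Gamma_w$.

By Example 3.1, the law of $(R_1,R_2,R_3)$ is within $m\,\mathbb E\tau(W)$ of the law produced by three copies of $x$. The latter is exchangeable. Success requires $\mathrm{dis}(R_1,R_2)<\mathrm{dis}(R_1,R_3)$, so
$$\Pr[\text{success}]\le\tfrac12+m\,\mathbb E\tau(W).\tag{5}$$

We prove (a) here, and (b) and (c) in Appendix B. Any joint law of $(W,V)$ defines a model with two types of agents, by taking $Y=(W,V)$.

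Let $W$ be uniform on $[1/2,3/2]$. Set $V=\Gamma_W$ if $|\Gamma_W-W|\le1/4$, and $V=W$ otherwise. The Chernoff bound gives $\tau\le2e^{-c_0/\eta}$ for an absolute constant $c_0$. Hence $\mathbb EV=1+O(e^{-c_0/(2\eta)})$ and $\rho^2=(1+o(1))\eta$ as $\eta\to0$.

For $\eta\le1/2$, the density of $\Gamma_W$ at $\eta\lambda$ is at most
$$\int_0^\infty\frac{\lambda^se^{-\lambda}}{s!}\,ds=\int_0^1\sum_{j\ge0}\frac{\lambda^{j+s}e^{-\lambda}}{(j+s)!}\,ds\le1,$$
because the inner sum is the distribution function of a gamma law of shape $s$. So $V\in[1/4,7/4]$ has density at most $2$, and the model is $5$-regular for small $\eta$. Take $\eta=c_0/(2\log m)$ in (5). $\square$

**Global versus local information.** None of these obstacles applies to global algorithms.

**Proposition 3.2.** *Suppose that in a $B$-regular model every agent has another agent within distance $c\beta$. If $m\ge C\beta^{-4}\log(n/p)$, a polynomial-time global algorithm returns a $(c\beta^2,\beta)$-nearest neighbor set with probability at least $1-p$.*

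The proof is in Appendix B. Adding a second copy of $x'$ to the instances of Theorem 3.1 meets the hypothesis, so the separation occurs on the same instances.

## 4 Identification from two rankings

Say that $\mu$ has *finite rank* if it is a finite linear combination of product measures. This is equivalent to the functions $L(\cdot,b)$, $b\ge0$, spanning a finite-dimensional space. Indeed, in that case $L(a,b)$ is a finite combination of products $L(a,b_r)L(a_s,b)$, and each product is the Laplace transform of a product measure. The other direction is immediate.

**Theorem 4.1.** *Let $\mu,\tilde\mu\in\mathcal M_B$. If $Q_\mu=Q_{\tilde\mu}$ and $\mu$ has infinite rank, then $\mu=\tilde\mu$.*

**Example 4.1.** The rank condition cannot be dropped. Let $N$ be uniform on $\{1,2\}$. Given $N$, let $W_1,W_2$ be independent sums of $N$ i.i.d. positive variables with Laplace transform $\ell$. Then $L(a,b)=\mathbb E[\ell(a)^N\ell(b)^N]$, so the copula does not depend on $\ell$.

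The proof uses three classical facts about entire functions. Write $M(r,H)=\max_{|z|=r}|H(z)|$.

- **(F1)** (Pólya [12]) There is an absolute $c_*>0$ such that $M(r,H\circ\phi)\ge M(c_*M(r/2,\phi),H)$ whenever $\phi(0)=0$.
- **(F2)** (Wiman; see [13]) If $H$ is nonconstant and has order less than $1/2$, then $\limsup_{r\to\infty}\min_{|z|=r}|H(z)|=\infty$.
- **(F3)** (Phragmén–Lindelöf; see [13]) If $\log M(r,\phi)=o(r)$ and $\phi$ is bounded on a line, then $\phi$ is constant.

It also uses a standard construction (compare Royden [10]), which is proved in Appendix C.

**Lemma 4.2.** *Let $F_b,\tilde F_b$ ($b\ge0$) be entire, with $F_0'(0)\ne0$. Suppose that $F_b=\tilde F_b\circ f$ near $0$ for all $b$, where $f$ is a biholomorphic germ fixing $0$. Then there are a connected Riemann surface $S$, holomorphic functions $H_b$ on $S$, and holomorphic maps $\phi,\tilde\phi:\mathbb C\to S$ such that*
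$$F_b=H_b\circ\phi,\qquad\tilde F_b=H_b\circ\tilde\phi,\qquad\phi=\tilde\phi\circ f\ \text{ near }0.$$

**Proof of Theorem 4.1.** Take $f,g$ from Lemma 2.4 with $\delta=0$. Apply Lemma 4.2 to $F_b=L(\cdot,b)$ and $\tilde F_b=\tilde L(\cdot,g(b))$.

The $H_b$ span an infinite-dimensional space. We have $|F_b(z)|\le e^{B|z|}$. Also, $F_0$ is bounded on every half-plane $\operatorname{Re}z\ge-A$, and is bounded by $1$ when $A=0$. The same bounds hold for the $\tilde F_b$.

The surface $S$ is not compact, because $H_0$ is nonconstant. Its universal cover is not the disc, because $\phi$ is nonconstant. By uniformization, $S$ is $\mathbb C\setminus\{0\}$ or $\mathbb C$.

*Case 1: $S=\mathbb C\setminus\{0\}$.* Rescale so that $\phi=e^p$ with $p(0)=0$. If the Laurent series of $H_b$ has a term $a_kt^k$ with $a_k\ne0$, Cauchy's estimate gives $M(R,H_b\circ\exp)\ge|a_k|e^{|k|(R-\pi)}$ for large $R$. By (F1),
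$$|k|\,c_*M(r/2,p)\le Br+O(1)\qquad(r\to\infty).$$
Since $p$ is nonconstant, $M(r/2,p)$ grows at least linearly. So $|k|$ is bounded independently of $b$, and the $H_b$ span a finite-dimensional space. This case is therefore impossible.

*Case 2: $S=\mathbb C$.* Translate so that $\phi(0)=0$. We show in three steps that $\phi$ is linear.

Suppose that $\log M(r,\phi)\ge\sigma r$ for some $\sigma>0$ and arbitrarily large $r$. For those $r$, (F1) gives $M(c_*e^{\sigma r},H_b)\le e^{2Br}$. Every $H_b$ is then a polynomial of degree at most $2B/\sigma$, which is impossible. Hence $\log M(r,\phi)=o(r)$.

Suppose that $\phi$ is transcendental. Then $M(r,\phi)$ grows faster than every power of $r$, so $H_0$ has order zero by (F1). By (F2), $|H_0|>1$ on some circle centered at $0$. The image of the closed right half-plane under $\phi$ is connected, contains $0$, and avoids this circle. It is therefore bounded, which contradicts (F3).

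Suppose that $\phi$ is a polynomial of degree at least $2$. The mean of the roots of $\phi(z)=t$ does not depend on $t$. So for every $t$, some root lies in a fixed half-plane $\operatorname{Re}z\ge-A$. Then $H_0$ is bounded, a contradiction.

Thus $\phi$ is linear, and by the same argument so is $\tilde\phi$. Since $f'(0)=1$, we get $f(a)=a$ near $0$. Exchanging the two coordinates gives $g(b)=b$ near $0$. Hence $L=\tilde L$ near the origin, and $\mu=\tilde\mu$. $\square$

**Corollary 4.3.** *(a) In a $B$-regular model, suppose that $(W_{x_i},W_{x_j})$ has infinite rank. Then the normalized Kendall-tau distance between the two noise-free rankings can be estimated consistently from $R_i,R_j$.*

*(b) In the Euclidean model, in any dimension, every pair has infinite rank. Moreover, $\|x_i-x_j\|$ can be estimated consistently from $R_i,R_j$, uniformly over the two agents and over $\mathcal D_Y$.*

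The proof is in Appendix C.

## 5 Nearest-neighbor with local information

**The algorithm and its intuition.** Kendall-tau measures how much two rankings agree. We instead measure how well they fit a twin copula. By (2), iterating $s\mapsto Q_\nu(s,1-h)$ from $s=1$ traces out $\Lambda$ on an arithmetic grid, so the fit reduces to a linear program.

> **Algorithm 1: Local-kNN.** Put $h=m^{-1/8}$ and $T=\lceil Bh^{-1}\log m\rceil$. For each $j\ne i$:
>
> 1. Compute $\hat Q$ from $R_i,R_j$. Set $s_0=1$ and $s_{t+1}=\hat Q(s_t,1-h)$ for $t<T$.
> 2. Consider the probability densities on $[1/B,B]$ that are bounded by $B$ and constant on each of $m$ equal cells. Find one, $\hat\nu$, that minimizes $\max_{t\le T}|\Lambda_{\hat\nu}(th)-s_t|$ to within $1/m$.
> 3. Set $\mathrm{dis}(R_i,R_j)=\|\hat Q-Q_{\hat\nu}\|$, computed to within $O(1/m)$ on a grid.
>
> Return $\{j:\mathrm{dis}(R_i,R_j)\le m^{-1/10}\}$.

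The running time is $n\cdot\mathrm{poly}(m)$. The only knowledge of the model that the algorithm uses is $B$.

**Theorem 5.1.** *In every $B$-regular model, the following hold with probability at least $1-ne^{-\sqrt m}$.*

*(a) For $m\ge m_0(B)$, Local-kNN returns an $(m^{-1/4},\,C/\sqrt{\log m})$-nearest neighbor set for $x_i$.*

*(b) If the effective dimension at $x_i$ is at most $D$ and $m\ge m_0(B,D)$, the same output is an $(m^{-1/4},\,m^{-c/D})$-nearest neighbor set.*

*(c) Under the assumptions of (b), a second local algorithm returns a $(c'\beta,\beta)$-nearest neighbor set, where $\beta=m^{-c/D}$ and $c'=c'(B,D)>0$. This algorithm knows $D$, and we claim no bound on its running time.*

The theorem follows from two stability estimates.

**Proposition 5.2.** *If $\mu\in\mathcal M_B$, $\nu\in\mathcal P_B$ and $\|Q_\mu-Q_\nu\|\le\delta\le1/2$, then $\rho(\mu)^2\le C/\log(1/\delta)$.*

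**Proposition 5.3.** *For every $D\ge1$ there are an integer $k\le CD$ and a number $\theta=\theta(B,D)>0$ with the following property. Let $\mu,\tilde\mu\in\mathcal M_B$, with the marginals of $\tilde\mu$ in $\mathcal P_B$. If*
$$0<\Delta(\mu)\le\theta,\qquad\Delta(\mu)^2\le D\rho(\mu)^2,\qquad\Delta(\tilde\mu)\le\theta\Delta(\mu),$$
*then $\|Q_\mu-Q_{\tilde\mu}\|>\Delta(\mu)^{2k+3}$.*

We prove the first here and the second in Appendix D. Both use a standard inequality of Remez type.

**Lemma 5.4.** *Let $V\in[0,B]$ have density at most $3B$, and put $A=16eB(1+B)$. If $P$ is a polynomial of degree at most $N$, where $N\ge1$, then the absolute values of its coefficients sum to at most $A^N\|P(V)\|_{L^2}$.*

**Proof.** By Chebyshev's inequality, the compact set $\{v\in[0,B]:|P(v)|\le2\|P(V)\|_{L^2}\}$ has length at least $1/(4B)$. So it contains $N+1$ points with consecutive gaps at least $1/(4BN)$. Lagrange interpolation at these points bounds the sum of the absolute coefficients by
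$$2\|P(V)\|_{L^2}\sum_{j=0}^N\frac{(4BN(1+B))^N}{j!\,(N-j)!}\le A^N\|P(V)\|_{L^2}.\qquad\square$$

**Proof of Proposition 5.2.** We may assume that $\delta$ is small. Let $W\sim\nu$. Lemma 2.4 gives $|L(a,b)-\Lambda(f(a)+g(b))|\le\delta$. We will show that $f''(0)=O(1/N)$ for an integer $N\asymp\log(1/\delta)$.

*Step 1: shifts of $\Lambda$ approximate both $e^{z}$ and $e^{-z}$.* Put $\eta=1/(8e^3AB)$ and $V=(1-e^{-\eta W})/\eta$. Lemma 5.4 applies to $V$.

Let $v_\pm=(1-e^{\pm\eta})/\eta$, so that $|v_\pm|\le2$. On polynomials of degree at most $N$, with the norm $\|P(V)\|_{L^2}$, evaluation at $v_\pm$ has norm at most $(2A)^N$. So there are real polynomials $h_\pm$ of degree at most $N$ with
$$\mathbb E[P(V)h_\pm(V)]=P(v_\pm)\quad(\deg P\le N),\qquad\|h_\pm(V)\|_{L^2}\le(2A)^N.$$
Write $h_\pm(V)=\sum_{l=0}^Nc_l^\pm e^{-l\eta W}$. By Lemma 5.4, $\sum_l|c_l^\pm|\le(4A^2/\eta)^N=:e^{C_1N}$.

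For $0\le z\le\eta N$, let $\varphi(v)=(1-\eta v)^{z/\eta}$. Then $\varphi(V)=e^{-zW}$ and $\varphi(v_\pm)=e^{\pm z}$. On the disc $|v|\le1/(2\eta)$ we have $|\varphi|\le e^N$. So on $|v|\le2B$, the Taylor polynomial of degree $N$ approximates $\varphi$ to within $2e^N(4B\eta)^{N+1}$. Taking it as $P$ gives
$$\Big|\sum_lc_l^\pm\Lambda(z+l\eta)-e^{\pm z}\Big|\le\big(1+(2A)^N\big)\,2e^N(4B\eta)^{N+1}\le e^{-2N}.\tag{6}$$

*Step 2: a large zero-free disc.* Choose $N=\lfloor\log(1/\delta)/(C_1+2)\rfloor$ and define the entire functions
$$G_\pm(a)=\sum_lc_l^\pm L\big(a,g^{-1}(l\eta)\big).$$
Let $R=\eta N/B^2$. On $|a|\le R$ we have $|G_\pm|\le e^{CN}$. By (4) and (6),
$$|G_\pm(a)-e^{\pm f(a)}|\le2e^{-2N}\qquad(0\le a\le R).\tag{7}$$
On this interval $0\le f\le\eta N$, so $|G_+G_--1|\le e^{-N}$ there. Fact 2.3, with a small constant $\gamma$, gives $|G_+G_--1|\le1/2$ on a disc $|a|\le cN$. In particular, $G_+$ has no zero in that disc.

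*Step 3: the change of variable is nearly linear.* On this disc, $F=\log G_+$ is holomorphic, $\operatorname{Re}F\le CN$, and $F(0)=O(e^{-2N})$. By the Borel–Carathéodory inequality, its $j$th Taylor coefficient is at most $CN/(cN)^j$ in absolute value, for $j\ge1$. So $F''(0)=O(1/N)$, and $F=O(1)$ on $|a|\le r_0$.

By (7), $|F-f|\le4e^{-2N}$ on $[0,r_0]$. Fact 2.3 and Cauchy's estimate now give $f''(0)=O(1/N)$. Symmetrically, $g''(0)=O(1/N)$.

*Step 4: second moments.* Differentiate at the origin, using Lemma 2.4 for the mixed derivative:
$$\mathbb EW_1^2=\mathbb EW^2-f''(0),\quad\mathbb EW_2^2=\mathbb EW^2-g''(0),\quad\mathbb EW_1W_2=\mathbb EW^2+O(\sqrt\delta).$$
Hence $\rho(\mu)^2=-f''(0)-g''(0)+O(\sqrt\delta)=O(1/N)$. $\square$

**Proof of Theorem 5.1.** Put $\xi=m^{-1/4}=h^2$. Work on the event that the bound of Lemma 2.2 holds for every $j$. Fix $j$, and let $\mu$ be the law of $(W_{x_i},W_{x_j})$.

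*Close agents are returned.* Suppose that $\rho(\mu)\le\xi$. Let $\nu$ be the law of $W_{x_i}$, with transform $\Lambda$. By (3), $\|\hat Q-Q_\nu\|=O(\xi)$.

Define $h'$ by $\Lambda(h')=1-h$, so that $h'=h+O(h^2)$. By (2) and induction, $|s_t-\Lambda(th')|=O(t\xi)$. Since $a|\Lambda'(a)|\le1$, it follows that $|s_t-\Lambda(th)|=O(h\log m)$ for all $t\le T$.

Averaging $\nu$ over the cells gives a feasible density, whose transform is within $O(1/m)$ of $\Lambda$. So $|\Lambda_{\hat\nu}-\Lambda|=O(h\log m)$ at the points $th$. Both transforms are $B$-Lipschitz, and both are at most $1/m$ beyond $Th$. The same bound therefore holds on $[0,\infty)$. By (3), $\mathrm{dis}(R_i,R_j)=O(h\log m)$, which is below $m^{-1/10}$ for large $m$.

*Returned agents are close.* If $j$ is returned, then $\|Q_\mu-Q_{\hat\nu}\|\le2m^{-1/10}$. After rescaling to mean $1$, the law $\hat\nu$ lies in $\mathcal P_{B^2}$. Proposition 5.2, with $B^2$ in place of $B$, proves (a).

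In (b), part (a) gives $\Delta(\mu)\le\sqrt D\rho(\mu)\le\theta$ for large $m$. Proposition 5.3 then gives
$$\rho(\mu)\le\Delta(\mu)\le(2m^{-1/10})^{1/(2k+3)}\le m^{-c/D}.$$

*Part (c).* Return $j$ if some $\tilde\mu$ with marginals in $\mathcal P_B$ satisfies $\Delta(\tilde\mu)\le\theta\beta$ and $\|\hat Q-Q_{\tilde\mu}\|\le4\xi$. If $\rho(\mu)\le\theta\beta/\sqrt D$, then $\tilde\mu=\mu$ qualifies.

Conversely, suppose that $j$ is returned and $\rho(\mu)>\beta$. By (3), $Q_\mu$ is within $8\xi+3B\theta\beta$ of a twin copula. Proposition 5.2 gives $\Delta(\mu)\le\theta$ for large $m$. Proposition 5.3 then gives $\beta^{2k+3}<8\xi$, which is false for small $c$ and large $m$. $\square$

## 6 Additional related work

**Preference completion.** Katz-Samuels and Scott [3] prove consistency of a local rule when the observed orders are noise-free. The guarantees in [1, 2] allow Plackett–Luce noise, but they are global and one-dimensional. Borga, Chatterjee and Diaconis [5] find the permuton limit of one Plackett–Luce ranking with prescribed weights. The copula $Q_\mu$ is the analogous limit for one ranking relative to another, and we study its inverse problem.

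**Frailty models.** Twin copulas are the Archimedean copulas of shared frailty models [6]. Honoré [7] identifies a frailty shared by two durations without covariates. The identification results we know for distinct frailties use covariates or a prescribed structure [7, 8]. Example 3.1 is an instance of the known relation between subordinators and Archimedean copulas [9].

**Analytic tools.** Common factors of entire functions under composition are studied by Eremenko and Rubel [11]. Combining a zero-free disc with the Borel–Carathéodory inequality is familiar from the stability theory of Cramér's decomposition theorem [15]. Matching moments by Gauss quadrature is a standard device for lower bounds [16].

## 7 Concluding remarks

The failure of Kendall-tau can be repaired without consulting any other agent. Global information is needed for statistical efficiency: it replaces an exponential number of alternatives by a polynomial number, and it removes the dimension from the exponent.

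**Generalization.** Suppose that agents rank subsets chosen independently of the latent features and of the noise. The restrictions of two rankings to their overlap are again Plackett–Luce rankings. The pairwise guarantees therefore hold with $m$ replaced by the size of the overlap.

**Limitation.** The lower bounds are worst-case over the distribution of alternatives and the positions of the agents. The exponents in effective dimension $D$ match only up to a factor depending on $B$, and $m_0(B,D)$ comes from a compactness argument. In Theorem 5.1(a) the outer radius is optimal, but we do not know the best inner radius. The proofs use Plackett–Luce noise, and we report no experiments.

## Appendix A: Missing proofs for the preliminaries

We first note that in a $B$-regular model,
$$\rho(x,x')\asymp\operatorname{sd}\big(\log(W_x/W_{x'})\big).\tag{8}$$
The right side is at most $B\rho$. For the converse, put $\lambda=\exp\mathbb E\log(W_x/W_{x'})$. Then $\|W_x-\lambda W_{x'}\|_{L^2}$ is at most $B^3$ times the right side. Taking means shows that $|1-\lambda|$ obeys the same bound, and (8) follows.

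**Proof of Lemma 2.1.** The variable $\|x-Y\|$ is bounded and has bounded density. Since $W_x$ is a positive bi-Lipschitz function of it, uniformly in $x$, the model is regular. The bound $\rho\le\Delta\le C\|x-x'\|$ follows from the triangle inequality.

For the lower bound, write $x'=x+te$ with $\|e\|=1$. Up to an additive constant, $t^{-1}\log(W_x/W_{x'})$ equals
$$\frac{t-2\langle e,Y-x\rangle}{\|Y-x-te\|+\|Y-x\|}.$$
This expression is bounded by $1$. Its variance under the uniform law on $\Omega$ is continuous on the compact set $\{(t,e):t\ge0,\ x+te\in\Omega\}$.

That variance never vanishes. For $t>0$, the expression is continuous in $Y$ and equals $1$ at $x$ and $-1$ at $x'$. For $t=0$, it takes both signs near the interior point $x$. So the variance is bounded below, also under $\mathcal D_Y$. Now apply (8). $\square$

**Proof of Lemma 2.2.** Let $T_l,T_l'$ be the exponential times of alternative $l$ for the two agents, computed with normalized utilities. The pairs $(L(T_l,0),L(0,T_l'))$ are i.i.d. with distribution function $Q_\mu$. Let $G$ be their empirical distribution function.

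Apply Hoeffding's inequality on the grid of mesh $1/m$, and use monotonicity between grid points. This gives $\|G-Q_\mu\|\le\varepsilon:=m^{-1/4}+2/m$, except with probability $2(m+1)^2e^{-2\sqrt m}$.

We have $\hat Q(s,t)=G(s',t')$, where $s',t'$ are marginal order statistics (or $0$). They lie within $\varepsilon+1/m$ of $s,t$. So $\|\hat Q-Q_\mu\|\le3\varepsilon+2/m$. $\square$

**Proof of Lemma 2.4.** Inequality (4) follows from (1). The bound on $f$ follows from $e^{-Ba}\le\tilde L(f(a),0)\le e^{-f(a)/B}$, and $g$ is treated in the same way.

Every marginal transform equals $1-z+O(z^2)$ on the unit disc, uniformly. It therefore has a holomorphic inverse on a disc around $1$ whose radius depends only on $B$. This extends $f$ and $g$, and shows that the difference in (4) is bounded on a fixed bidisc. Apply Fact 2.3 with $\gamma=1/4$, first in $a$ for real $b\ge0$, and then in $b$. On a smaller bidisc the difference is $O(\delta^{9/16})$. $\square$

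## Appendix B: Missing proofs for the separation

**Moment matching.** Let $w\in[1/3,3/2]$, $\eta\le1$ and $q\ge0$. Suppose that, given $W=w$, the first $q$ moments of $V$ equal those of $\Gamma_w$. Then
$$\tau(w)\le C_q\Big(\mathbb E\big[|V-w|^{q+1}\mid W=w\big]+\eta^{(q+1)/2}\Big).\tag{9}$$

To see this, fix a measurable set $I\subset(0,\infty)$ and put $\varphi(v)=\int_Ive^{-vt}dt$. Then $0\le\varphi\le1$ and $|\varphi^{(j)}(v)|\le2\,j!/v^j$. So the Taylor remainder of order $q$ at $w$ is at most $C_q|v-w|^{q+1}$. This follows from the derivative bound for $v\ge1/4$, and from boundedness for $v<1/4$. The Taylor polynomial has the same mean under the two laws, and $\mathbb E|\Gamma_w-w|^{q+1}=O_q(\eta^{(q+1)/2})$. This proves (9).

We also recall that the $k$-point Gauss quadrature of a law is a probability measure on $k$ points with the same first $2k-1$ moments. For the standard normal law, its nodes lie in $[-2\sqrt{k-1},2\sqrt{k-1}]$.

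**Proof of Theorem 3.1(b).** Let $k=\lfloor D/6\rfloor$, so that $k\ge2$ and $k\ge D/9$. Let $W$ be uniform on $[1/2,3/2]$. Given $W=w$, draw $V$ from the $k$-point Gauss quadrature of $\Gamma_w$. Then $\mathbb EV=1$ and $\rho^2=\eta$.

The moments of $(\Gamma_w-w)/\sqrt{\eta w}$ are polynomials in $t=\sqrt{\eta/w}$, and at $t=0$ they are the normal moments. So its quadrature nodes $z_l(t)$ and weights $\pi_l(t)$ are smooth near $t=0$.

As $\eta\to0$, each map $w\mapsto w+\sqrt{\eta w}\,z_l(\sqrt{\eta/w})$ has derivative $1+o(1)$. Hence $V$ has density at most $\sum_l\pi_l(0)+o(1)\le2$. Also $\Delta^2\le6k\eta\le D\rho^2$ for small $\eta$. The model is thus $5$-regular, with effective dimension at most $D$.

By (9), $\tau=O_D(\eta^k)$. Take $\eta=2m^{-10/D}$. Then $\rho>\beta$ and $m\eta^k\to0$, so (5) applies. $\square$

**Proof of Theorem 3.1(c).** Let $x=0$ and $x'=\epsilon e_1$. Write $Y=r\omega$ with $\|\omega\|=1$, and give $r$ the law that it has under the uniform distribution on the ball. Then $W=e^{-r}$. We will choose the conditional law of $\omega$. Put $\sigma=1/(8\sqrt d)$ and $\eta=\sigma^2\epsilon^2$. All constants in this proof depend only on $d$.

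For $r<2\epsilon$, let $\omega$ be uniform. This event has probability $(2\epsilon)^d$, and on it (9) with $q=0$ gives $\tau=O(\epsilon)$.

For $r\ge2\epsilon$, put $t=\epsilon/r$ and
$$Z_{r,t}(\omega)=\frac{V-W}{\epsilon}=e^{-r}\,\frac{e^{r(1-\|\omega-te_1\|)}-1}{rt}.$$
This extends continuously to all $(r,t)\in[0,1]\times[0,1/2]$ and all $\omega$. We have $Z_{r,t}(e_1)\ge1/4$ and $Z_{r,t}(-e_1)\le-1/4$. Since the sphere is connected, the range of $Z_{r,t}$ contains $[-1/4,1/4]$.

The $(d+1)$-point quadrature of $N(0,\sigma^2e^{-r})$ has its nodes in this interval. Any $d+1$ distinct points on the curve $(z,z^2,\dots,z^d)$ are affinely independent. So the first $d$ moments of this normal law form an interior point of the convex hull of the range of $(Z_{r,t},\dots,Z_{r,t}^d)$.

Consider the densities on the sphere proportional to $\exp(\sum_{j=1}^d\lambda_jZ_{r,t}^j)$. For a minimal exponential family with bounded statistic, the mean map is a diffeomorphism onto the interior of the convex hull of the support [17, Chapter 3]. So some $\lambda$ produces the normal moments. Apply the implicit function theorem at each $(r,t)$ and take a finite subcover. Every moment vector within a fixed distance of the normal one is then produced by some $\lambda=O(1)$.

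As $\epsilon\to0$, the first $d$ moments of $(\Gamma_w-w)/\epsilon$, with $w=e^{-r}$, converge to these normal moments uniformly in $r$. For small $\epsilon$ we can therefore match them exactly. The resulting density of $\omega$ is continuous in $r$ and is bounded above and below by positive constants. Thus $\kappa$ depends only on $d$.

Since $|V-W|\le\epsilon$, (9) with $q=d$ gives $\tau=O(\epsilon^{d+1})$ for $r\ge2\epsilon$. Altogether $\mathbb E\tau(W)=O(\epsilon^{d+1})$. Take $\epsilon=2\beta$ with $c_d$ small, and apply (5). $\square$

**Proof of Proposition 3.2.** We combine the features of [1] with the maximum statistic of [4]. Let $\sigma_{il}=\pm1$ record how agent $i$ orders $y_{2l-1}$ and $y_{2l}$. For $k\ne i$, let $F_{ik}$ be the average of $\sigma_{il}\sigma_{kl}$ over $l$. Its mean is $\langle\phi_i,\phi_k\rangle$ in $L^2(\mathcal D_Y\otimes\mathcal D_Y)$, where
$$\phi_i(y,y')=\tanh\Big(\tfrac12\log\frac{u(x_i,y)}{u(x_i,y')}\Big).$$
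By (8), $\|\phi_i-\phi_j\|\asymp\rho(x_i,x_j)$.

If $\rho(x_i,x_j)>\beta$, let $k$ and $k'$ be companions of $i$ and $j$. Neither is $i$ or $j$, and for small $c$,
$$\langle\phi_i-\phi_j,\phi_k-\phi_{k'}\rangle\ge\tfrac12\|\phi_i-\phi_j\|^2\ge c_1\beta^2.$$
If $\rho(x_i,x_j)\le c\beta^2$, then $|\langle\phi_i-\phi_j,\phi_k\rangle|\le c_1\beta^2/8$ for every $k$.

By Hoeffding's inequality, all the $F_{ik}$ are within $c_1\beta^2/20$ of their means with probability at least $1-p$. Return $j$ when $\max_{k\ne i,j}|F_{ik}-F_{jk}|\le c_1\beta^2/4$. $\square$

## Appendix C: Missing proofs for identification

**Proof of Lemma 4.2.** Call a family $\gamma=(\gamma_b)_{b\ge0}$ of holomorphic functions on a common disc an *arc* if it separates points and $\gamma_0$ is nonconstant. Let $S'$ be the set of germs of arcs, modulo biholomorphic changes of variable. Each arc maps its disc injectively into $S'$, and these maps form a holomorphic atlas. Evaluating the $b$th member defines a holomorphic function $H_b$ on $S'$.

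*The space $S'$ is Hausdorff.* Suppose that two distinct germs $\gamma,\tilde\gamma$ at $0$ have no disjoint neighborhoods. Then $\gamma(t_l)=\tilde\gamma(\tilde t_l)$ along a sequence $(t_l,\tilde t_l)\ne(0,0)$ tending to $(0,0)$.

Choose coordinates with $\gamma_0(t)=a+t^p$ and $\tilde\gamma_0(t)=a+t^q$. Write $t_l=s_l^q$. Along a subsequence, $\tilde t_l=\omega s_l^p$ for a fixed root of unity $\omega$. By the identity theorem, $\gamma(s^q)=\tilde\gamma(\omega s^p)$ for all small $s$. Near $0$, the left side is $q$-to-one and the right side is $p$-to-one. So $p=q$ and the germs are equivalent, a contradiction.

*The maps.* Near $a_0\in\mathbb C$, choose a coordinate $z$ with $F_0=F_0(a_0)+z^p$. The $p$th roots of unity $\omega$ that satisfy $F_b(\omega z)\equiv F_b(z)$ for all $b$ form a group. Let $q$ be its order. Then $F_b=\gamma_b(z^q)$ for holomorphic functions $\gamma_b$.

For each of the other $p$th roots $\omega$, some $F_b(\omega z)-F_b(z)$ has no zero in a small punctured disc. Hence $\gamma$ is an arc on a small disc. Let $\phi(a)$ be its germ at $z(a)^q$.

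On the dense set where $F_0'\ne0$, this is the germ of $(F_b)$ itself, so the local definitions agree. Define $\tilde\phi$ in the same way. Then $\phi=\tilde\phi\circ f$ near $0$. Let $S$ be the component of $S'$ that contains both images. $\square$

**Proof of Corollary 4.3.** (a) Let $\hat\mu$ minimize $\|\hat Q-Q_{\tilde\mu}\|$ over $\tilde\mu\in\mathcal M_B$. By (3), the map $\tilde\mu\mapsto Q_{\tilde\mu}$ is continuous on this compact set. Lemma 2.2 and Theorem 4.1 imply that $\hat\mu\to\mu$ weakly, almost surely.

The noise-free Kendall-tau distance is a U-statistic. It converges to $\Pr[(W_1-W_1')(W_2-W_2')<0]$, computed from two independent draws from $\mu$. This functional is weakly continuous at $\mu$, because the marginals of $\mu$ have no atoms. Evaluate it at $\hat\mu$.

(b) If $x=x'$, then $\mu$ is a non-atomic law on the diagonal, which has infinite rank. Otherwise put $\ell=\|x-x'\|$ and consider the matrix
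$$\Pr\big[\|Y-x\|<(p+1)\ell/N,\ \|Y-x'\|<(N-q)\ell/N\big],\qquad0\le p,q<N.$$
Its entries have the form $\mu(I_p\times J_q)$. They vanish for $p<q$ by the triangle inequality. They are positive for $p=q$ because the segment $[x,x']$ lies in $\Omega$. So the matrix has rank $N$ for every $N$, and $\mu$ has infinite rank.

The support of $\log(W_x/W_{x'})$ has diameter $2\|x-x'\|$. By Theorem 4.1, $\|x-x'\|$ is therefore a function of $Q_\mu$. The triples $(x,x',\mathcal D_Y)$ form a compact set on which both quantities are continuous, so this function is uniformly continuous. By Lemma 2.2, fitting a triple to $\hat Q$ by minimum distance gives a uniformly consistent estimate. $\square$

## Appendix D: Missing proof for bounded effective dimension

**Proof of Proposition 5.3.** Take $k=\lceil65e^2A^2D\rceil$, with $A$ as in Lemma 5.4. Suppose that no $\theta$ works. Then there is a sequence of pairs $\mu,\tilde\mu$ with
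$$\Delta:=\Delta(\mu)\to0,\qquad\Delta(\tilde\mu)/\Delta\to0,\qquad\|Q_\mu-Q_{\tilde\mu}\|\le\Delta^{2k+3}.$$
We suppress the index of the sequence. Implied constants may depend on $k$.

Put $Z=(W_1-W_2)/\Delta$ and $\tilde Z=(\tilde W_1-\tilde W_2)/\Delta$. Then $|Z|\le1$, $\mathbb EZ=0$, $\mathbb EZ^2\ge1/D$, and $\|\tilde Z\|_{L^\infty}\to0$.

*Step 1: rescaling.* Let $\Lambda(s)=\mathbb Ee^{-s\tilde W_2}$, and define
$$X(\zeta,s)=\Lambda^{-1}\big(\mathbb Ee^{-\zeta Z-sW_2}\big),\qquad\tilde X(\zeta,s)=\Lambda^{-1}\big(\mathbb Ee^{-\zeta\tilde Z-s\tilde W_2}\big).$$
Both are holomorphic and uniformly bounded on a fixed bidisc. Moreover, $\tilde X(0,s)=s$, and $\tilde X(\zeta,s)\to s$ uniformly.

With $f,g$ from Lemma 2.4, put
$$\Phi(\zeta)=\Delta f(\zeta/\Delta),\qquad U(\zeta,s)=f(\zeta/\Delta)+g(s-\zeta/\Delta).$$
Apply that lemma at $a=\zeta/\Delta$ and $b=s-a$. For a small fixed $r>0$,
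$$X(\zeta,s)=\tilde X\big(\Phi(\zeta),U(\zeta,s)\big)+O(\Delta^{k+3/2})\qquad(|\zeta|\le r\Delta,\ |s|\le r).\tag{10}$$

Let a subscript $j$ on $X$, $U$ or $\Phi$ denote the coefficient of $\zeta^j$. By Cauchy's estimate, the error in (10) contributes $o(1)$ to each coefficient with $j\le k+1$. The identity $\Phi'=\partial_sU+\Delta\,\partial_\zeta U$ gives
$$j\Phi_j=U_{j-1}'(s)+j\Delta\,U_j(s).\tag{11}$$

We claim that $\Phi_j=O(1)$ and $U_j=X_j+o(1)$, uniformly on $|s|\le r$, for all $j\le k+1$. For $j=0$ we have $\Phi_0=0$ and $U_0=X_0=g$. Assume the claim for indices below $j$.

In the $j$th coefficient of $\tilde X(\Phi,U)$, the term $U_j$ has multiplier $1$. Every other term has as a factor a derivative of $\tilde X-s$, which tends to $0$. One of these terms is linear in $\Phi_j$, and the rest involve only lower coefficients. Hence
$$U_j=X_j+o(1)\,(1+|\Phi_j|).$$
Substituting this into (11) at $s=0$ gives $\Phi_j=O(1)$, and the claim follows.

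By (11) again, for each $j\le k$ the function $U_j'$ is constant in $s$ up to $o(1)$.

*Step 2: the limit.* Pass to a subsequence along which $(Z,W_2)$ converges in law, say to $(Z,W)$, and the law of $\tilde W_2$ converges to some $\nu\in\mathcal P_B$. By Step 1, the limits of $X_0,\dots,X_k$ are affine in $s$. Since $X_0=s+O(s^2)$, its limit is $s$, and so $W\sim\nu$.

There are therefore real polynomials $\chi,\lambda$ of degree at most $k$, with $\chi(0)=0$ and $\lambda(0)=1$, such that
$$\mathbb Ee^{-\zeta Z-sW}\equiv\mathbb Ee^{-W\chi(\zeta)-sW\lambda(\zeta)}\pmod{\zeta^{k+1}}.\tag{12}$$
Each coefficient is entire in $s$, so (12) holds for all $s$.

Let $p_j(w)$ be the coefficient of $\zeta^j$ in $e^{-w\chi(\zeta)}$. It is a polynomial of degree at most $j$. Suppose that $\lambda=1+\lambda_j\zeta^j+\cdots$ with $\lambda_j\ne0$. Then (12) gives
$$\mathbb E\Big[\Big(\frac{(-Z)^j}{j!}-p_j(W)\Big)e^{-sW}\Big]=-\lambda_js\,\mathbb E[We^{-sW}].$$
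Divide by $\mathbb Ee^{-sW}$ and let $s\to\infty$. The left side stays bounded, while the right side is at least $|\lambda_j|s/B$ in absolute value. So $\lambda\equiv1$.

By uniqueness of Laplace transforms, (12) now yields
$$p_j(W)=\mathbb E\big[(-Z)^j/j!\mid W\big]\qquad(j\le k).\tag{13}$$

*Step 3: a zero-free disc.* By (13) and Lemma 5.4, $|p_j(\pm1)|\le A^j/j!$. Put
$$G_\pm(\zeta)=\sum_{j\le k}p_j(\mp1)\zeta^j,$$
so that $G_\pm\equiv e^{\pm\chi}\pmod{\zeta^{k+1}}$. For $|\zeta|\le R:=k/(4eA)$,
$$|G_+G_--1|\le\sum_{j>k}\frac{(2AR)^j}{j!}\le\sum_{j>k}2^{-j}\le\frac12.$$
So $\log G_+$ is holomorphic on this disc and vanishes at $0$. Its real part is at most $AR\le k$. Its coefficient of $\zeta^2$ is $\chi_2$, the corresponding coefficient of $\chi$. By the Borel–Carathéodory inequality, $|\chi_2|\le2k/R^2=32e^2A^2/k$.

Finally, take expectations in (13). For $j=1$, the identity $\mathbb EZ=0$ shows that $\chi$ has no linear term. For $j=2$ we then get
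$$\mathbb EZ^2=-2\chi_2\le64e^2A^2/k<1/D.$$
This contradicts $\mathbb EZ^2\ge1/D$. $\square$
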